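# Contracting and Lipschitz Doubly Coprime Factorizations for Partially-Observed Nonlinear Systems: Periodic Existence and a Knot Obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Youla parameterization rests on a doubly coprime factorization: a stable change of signal coordinates, with stable inverse, in which the plant becomes trivial. We study its existence for discrete-time nonlinear plants when stability means contraction and a global Lipschitz bound. We prove that every right coprime factorization of a strictly causal plant extends to a *periodically time-varying* doubly coprime one. For a globally Lipschitz plant with a contracting state feedback and a correct, contracting full-order observer, the construction has twice the plant's order. It parameterizes exactly the closed loops that are incrementally stable with transients, when disturbances are written as multi-step prediction errors. These are equivalent in size to additive disturbances, but give a different meaning to "the same disturbance." Periodicity cannot be removed from the general theorem. Every nontrivial knot is the equilibrium curve of a smooth one-state, one-input, two-output plant that has a deadbeat output-feedback controller but no time-invariant doubly coprime factorization.

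## I. Introduction

Stable-by-design learning searches over a free stable system $\mathcal Q$, placed in an architecture that keeps the feedback loop stable. Ideally the architecture produces all stable loops and no others. When stability is incremental and the plant is both nonlinear and partially observed, the known results in the two directions do not match [1], [2].

The two directions depend on one object. An observer-based controller converts inputs and measurements $(u,y)$ into control corrections and innovations $(\tilde u,\tilde y)$. An exact parameterization follows if this map *and its inverse* are stable. This paper constructs such a map, and shows that it sometimes needs a clock.

### A. Previous work on linear systems

For a linear plant, the map and its inverse are the two matrices of the Bézout identity [3]. Any stabilizing state feedback and stable observer supply them [4]. Without a state-space model, Tolokonnikov's lemma completes a right coprime factorization over $H_\infty$ to a doubly coprime one [5]. With a nonlinear $\mathcal Q$, the observer-based construction gives all contracting and Lipschitz loops around a linear plant [6]. These results need no time variation.

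### B. Coprime factorization for nonlinear systems

Nonlinear right factorizations are classical [7], [8], and left factorizations have been constructed for structured plants [9]. Kernel representations give general Youla parameterizations for non-incremental notions of stability [10], [11].

Barbara, Wang and Manchester [1] took up the incremental problem. They proved that a contracting and Lipschitz $\mathcal Q$ gives contraction with transients in the absence of unknown disturbances. Their converse assumes more: contraction under additive disturbances. Its proof also treats the observer correction as an external signal, and Example 1 below shows that the conclusion can fail. The sequel [2] proves a tube bound under disturbances and converses for restricted classes of systems.

Kawano, van der Schaft and Scherpen [12] treat the disturbance-free case, with a converse for constant metrics. The incremental results of [13] concern stable plants with measured disturbances. Recent work characterizes local exponential stabilization [14], and proves that a contracting feedback and observer together stabilize an equilibrium [15]. We know of no earlier general existence theorem, or counterexample, for incrementally stable doubly coprime factorizations.

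We borrow several ideas. Periodically resetting a plant model is the basis of model-based networked control [16], and long blocks between resets appear in the analysis of action chunking [17]. Periodic compensation is known to remove limitations of time-invariant control [18]. We use McShane's extension formula [19]. Knots are a classical obstruction to straightening an embedded line [20].

### C. Contributions

1. We prove a nonlinear counterpart of Tolokonnikov's lemma. A strictly causal plant has a periodic doubly coprime factorization if and only if it has a periodic right coprime one. No smoothness, small-gain condition or finite-dimensional state is needed (Theorem 1).
2. Under assumptions implied by those of [1], we give a realization of order $2n$ and a Youla theorem whose two directions match. Disturbances of any size are allowed, in prediction-error coordinates. We also recover the converse sought in [1], with a period that depends on the controller (Theorems 2 and 3).
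3. We show that the time-invariant version of Theorem 1 is false, because the equilibria of the plant can form a knot (Theorem 4).

### D. Notation

We write $|\cdot|$ for the maximum norm and $\Delta a=a-a'$ for a difference between two trajectories. The space of bounded sequences $\mathbb Z\to\mathbb R^d$, with the supremum norm, is $\ell_\infty^d$. Given a rate $\alpha\in(0,1)$, put
$$\|a\|_t=\sup_{i\le t}\alpha^{t-i}|a_i|.$$
The letter $C$ denotes constants that do not depend on signals, initial states or time.

### E. Definitions

A *system* has the form
$$x_{t+1}=F_t(x_t,u_t),\qquad y_t=H_t(x_t,u_t),$$
where $F_t,H_t$ are globally Lipschitz and periodic in $t$. Time-invariant systems have period one.

**Definition 1 (Contraction).** A system is *contracting* if there are $\beta\ge1$ and $\alpha\in(0,1)$ such that any two trajectories with a common input, started at any time $\tau$, satisfy $|\Delta x_t|\le\beta\alpha^{t-\tau}|\Delta x_\tau|$ for $t\ge\tau$.

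This is the notion used in [2]. The Lyapunov condition of [1] implies it.

**Definition 2 (Incremental stability with transients).** A system is *incrementally stable with transients* if there are $\gamma$, $\alpha\in(0,1)$ and a finite-valued function $\kappa$ such that any two trajectories satisfy
$$|\Delta x_t|\le\kappa(x_0,x_0')\alpha^t+\gamma\sum_{i=0}^{t-1}\alpha^{t-i}|\Delta u_i|.\tag{1}$$

Contraction implies (1), by Lemma 5. In turn, (1) implies both contraction with transients and the Lipschitz property with transients of [1].

**Definition 3 (Stable operator).** A map $F:\ell_\infty\to\ell_\infty$ is *stable*, with gain $\gamma$ at rate $\alpha$, if
$$|F(a)_t-F(a')_t|\le\gamma\|a-a'\|_t\quad\text{for all }a,a',t.\tag{2}$$
It has *period* $N$ if it commutes with the shift by $N$ steps.

Inequality (2) implies $\|Fa-Fa'\|_t\le\gamma\|a-a'\|_t$, and it remains true when $\alpha$ increases. Stable operators are causal, have finite incremental $\ell_2$ gain, and are closed under composition.

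## II. Problem statement

We describe a plant by its set $\mathcal B\subset\ell_\infty^{m+p}$ of bounded input-output trajectories $w=(u,y)$. For
$$\mathcal G:\quad x_{t+1}=f(x_t,u_t),\qquad y_t=c(x_t),\qquad x_t\in\mathbb R^n,\tag{3}$$
these are the bounded signals that admit a bounded state trajectory on $\mathbb Z$.

**Definition 4.** A *right coprime factorization* of $\mathcal B$ is a stable operator $R:\ell_\infty^m\to\ell_\infty^{m+p}$ with image $\mathcal B$, such that $R(v)_t-(v_t,0)$ depends only on the values of $v$ before $t$, and such that for some $\lambda$
$$|v_t-v'_t|\le\lambda\|Rv-Rv'\|_t\quad\text{for all }v,v',t.\tag{4}$$

The condition on $R(v)_t$ expresses strict causality of the plant. Inequality (4) is coprimeness, the analogue of the corona condition.

**Definition 5.** A *doubly coprime factorization* of $\mathcal B$ is a stable bijection $\Phi:(\tilde u,\tilde y)\mapsto(u,y)$ of $\ell_\infty^{m+p}$, with stable inverse $\Psi$, such that $\Phi-I$ is strictly causal and
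$$\Phi(\ell_\infty^m\times\{0\})=\mathcal B.$$

The second component of $\Psi$ is a kernel representation of the plant. For linear plants, $\Psi\Phi=I$ is the Bézout identity.

Such a factorization parameterizes closed loops by the standard argument of [10]. Fix all signals before time zero, and disturb the plant by prescribing its innovations $\tilde y$. Both $\Phi-I$ and $\Psi-I$ are strictly causal. A causal controller $u=K(y)$ therefore determines a causal map $\tilde u=Q(\tilde y)$ by recursion, and conversely. The closed loop satisfies
$$w=\Phi(Q\tilde y,\tilde y),\qquad (Q\tilde y,\tilde y)=\Psi w.$$
Hence $\tilde y\mapsto w$ obeys a bound of the form (2) if and only if $Q$ does.

Our problem is to decide when $\Phi$ exists, and to relate its innovations to physical disturbances.

## III. A periodic nonlinear Youla parameterization

### A. The Youla architecture

Let $k$ be a state feedback and $f_o$ an observer for (3). Fix an integer $N\ge1$. Beside the observer we run an uncorrected plant model $\xi$, which is reset to the estimate every $N$ steps:
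$$\hat x_{t+1}=f_o(\hat x_t,u_t,y_t),\qquad
\xi_{t+1}=\begin{cases}\hat x_{t+1}&\text{if }N\text{ divides }t+1,\\ f(\xi_t,u_t)&\text{otherwise.}\end{cases}\tag{5}$$
Both the feedback and the prediction use the model:
$$u_t=k(\xi_t)+\tilde u_t,\qquad y_t=c(\xi_t)+\tilde y_t.\tag{6}$$

These equations define two systems with state $s=(\xi,\hat x)$. The system $\mathcal W$ maps $(u,y)$ to $(\tilde u,\tilde y)$. The system $\mathcal M$ maps $(\tilde u,\tilde y)$ to $(u,y)$.

The controller $\mathcal K_{\mathcal Q}$ consists of (5), (6) and a system $\tilde u=\mathcal Q(r,\tilde y)$, where $r$ is a known signal. Here $u$ is the total plant input, so it includes any feedforward of $r$. Taking $N=1$ and $\xi_0=\hat x_0$ gives the architecture of [1].

We use two descriptions of the disturbed plant. The additive one is
$$\mathcal G_d:\quad x_0=\bar x+d_0^x,\qquad x_{t+1}=f(x_t,u_t)+d^x_{t+1},\qquad y_t=c(x_t)+d^y_t.$$
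The prediction-error description has its own state $s^*=(\xi^*,\hat x^*)$ obeying (5), and outputs
$$\mathcal G_e:\quad x_t=\xi_t^*+e^x_t,\qquad y_t=c(\xi_t^*)+e^y_t.$$
Its disturbance $e=(e^x,e^y)$ is the deviation from the prediction made at the last reset. Controllers are given neither $e$ nor $s_0^*$.

### B. Assumptions

- **A1)** *Contracting state feedback:* The system $x_{t+1}=f(x_t,k(x_t)+v_t)$, with input $v$, is contracting.
- **A2)** *Correct observer:* $f_o(x,u,c(x))=f(x,u)$ for all $x,u$.
- **A3)** *Contracting observer:* The observer, with input $(u,y)$, is contracting.
- **A4)** *Lipschitz maps:* $f,c,k,f_o$ have a global Lipschitz constant $\Lambda\ge1$.

Assumption A1 follows from the base-controller assumption of [1] by restricting that loop to its invariant set $\hat x=x$. We let $\beta,\alpha$ be common constants for A1 and A3.

### C. Theoretical results

The first result concerns operators and does not use A1–A4.

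**Theorem 1.** *A plant has a periodic doubly coprime factorization if and only if it has a periodic right coprime factorization.*

*More precisely, let $R$ be a right coprime factorization of period $P$, with gain $\gamma$ and constant $\lambda$ in (4), both at rate $\alpha$. For every multiple $N$ of $P$ such that*
$$\gamma\lambda\alpha^N<1,\tag{7}$$
*there is a doubly coprime factorization $\Phi$ of period $N$ with $\Phi(v,0)=R(v)$.*

Composing two such maps shows that any two plants covered by Theorem 1, with the same $m$ and $p$, differ by a periodic stable change of signal coordinates with stable inverse.

The next result gives an explicit realization and compares the two descriptions of disturbances.

**Theorem 2.** *Assume A1–A4, and take $N$ large enough that*
$$\theta_N:=\beta\alpha^N+N\beta^2\Lambda^2\alpha^{N-1}<1.\tag{8}$$

*(a) Both $\mathcal M$ and $\mathcal W$ are contracting. Their steady-state responses are a doubly coprime factorization of (3) and its inverse.*

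*(b) Start $\mathcal G_e$ at $\xi_0^*=\hat x_0^*=\bar x$. Every triple of sequences $(x,u,y)$ is a trajectory of $\mathcal G_d$ for exactly one $d$, and of $\mathcal G_e$ for exactly one $e$. These satisfy*
$$|e_t|\le C\sum_{i=0}^t\alpha^{t-i}|d_i|,\qquad |d_t|\le C\sum_{i=0}^t\alpha^{t-i}|e_i|.\tag{9}$$

The proofs are in the appendix. Both existence results use the same mechanism. Perturb the state of $\mathcal M$ at a reset. No correction enters the model during the block, so the effect on $(u,y)$ after $j$ steps is $O(\alpha^j)$, however large the innovations are. At the next reset, the observer gives that sample a weight $O(\alpha^{N-j})$. Every path from one reset to the next is thus attenuated by $O(\alpha^N)$.

We can now state the parameterization. A *controller* is any system with input $(r,y)$ and output $u$. Closed loops with $\mathcal G_e$ have input $(r,e)$ and output $z=(x,u)$. We say that $\mathcal K_{\mathcal Q}$ *represents* $\mathcal K$ if every input-output map of $\mathcal K$ is that of $\mathcal K_{\mathcal Q}$ from a suitable initial state.

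**Theorem 3.** *Assume A1–A4 and (8).*

*(a) The loop of $\mathcal G_e$ and $\mathcal K_{\mathcal Q}$ is incrementally stable with transients if and only if $\mathcal Q$ is. If $\mathcal Q$ is contracting, the loop is contracting on the invariant and exponentially attractive set $s=s^*$.*

*(b) Every controller whose loop with $\mathcal G_e$ is incrementally stable with transients is represented by a $\mathcal Q$ with that property. If the loop is contracting, $\mathcal Q$ can be taken contracting. Given $s_0$ and the controller's initial state, the input-output map of $\mathcal Q$ is unique.*

*(c) Suppose the loop of a controller $\mathcal K$ with $\mathcal G_d$ is contracting when $d^x=0$ and $(r,d^y)$ is the input. Then, for all sufficiently large $N$, $\mathcal K$ is represented by a contracting $\mathcal Q$.*

In particular, any contracting recurrent equilibrium network [21] is an admissible $\mathcal Q$, whatever its gain.

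**Remark 1.** By (9), $d$ and $e$ have equivalent $\ell_q$ norms on every interval $[0,T]$, uniformly over all inputs. However, Theorem 3(a) compares trajectories through $\Delta e$, and equal $d$ does not imply equal $e$. We do not claim contraction under a common additive disturbance, which fails in the examples of [1], [2]. For $\mathcal G_d$, combining Theorem 3(a) with (9) gives a tube bound of the kind proved in [2]:
$$|\Delta z_t|\le\kappa\rho^t+C\sum_{i=0}^t\rho^{t-i}\big(|\Delta r_i|+|d_i|+|d'_i|\big),\qquad\rho<1.$$
The model $\mathcal G_e$ depends on the observer and on $N$, and the constants can grow exponentially with $N$.

**Example 1.** Theorem 3(c) can fail for $N=1$. Take
$$f(x,u)=u,\quad c(x)=x,\quad k=0,\quad f_o(\hat x,u,y)=u+\tfrac12\sin(y-\hat x)\sin 8y.$$
The observer is correct and has slope at most $1/2$ in $\hat x$. Both the base controller and the controller $u=y/2$ give contracting loops under additive disturbances. The hypotheses of [1, Thm. 2] therefore hold.

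With $r=0$, any $\mathcal Q$ representing $u=y/2$ must have the input-output map
$$y_t=\hat x_t+\tilde y_t,\qquad \tilde u_t=\tfrac12y_t,\qquad \hat x_{t+1}=\tfrac12y_t+\tfrac12\sin\tilde y_t\sin 8y_t.$$
Set $\tilde y_t=\pi/2$ for $t\ge1$. Then $\eta=y-\pi$ obeys $\eta_{t+1}=\frac12(\eta_t+\sin8\eta_t)$, which has several fixed points. The map $\tilde y_0\mapsto\eta_1$ is onto. Changing one input sample can thus change the output permanently, so $\mathcal Q$ is neither contracting nor Lipschitz.

## IV. Knotted plants

Example 1 rules out one time-invariant construction. We now give plants for which all of them fail.

### A. Problem setup

Let $\Gamma=(g,c):\mathbb R\to\mathbb R\times\mathbb R^2$ be a smooth embedding with $\Gamma(x)=(0,x,0)$ for large $|x|$ and $c'(x)\ne0$ everywhere. Adding the point at infinity gives a knot in $S^3$. Every tame knot arises in this way: cut open a regular diagram, let $c$ trace the diagram, and let $g$ be the height. We call two knots equivalent if a homeomorphism of $S^3$ carries one onto the other.

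For $\mu>0$, consider the smooth, globally Lipschitz plant
$$x_{t+1}=x_t+\mu\big(u_t-g(x_t)\big),\qquad y_t=c(x_t),\tag{10}$$
and let $\mathcal B_\Gamma$ be its set of bounded trajectories. Its equilibria trace $\Gamma$ in $(u,y)$-space.

### B. Results and discussion

**Theorem 4.** *For every such $\Gamma$ and all sufficiently large $\mu$, the following hold.*

*(a) The plant (10) has a time-invariant right coprime factorization. It also has a time-invariant output-feedback controller whose disturbance-free loop forgets its initial state in five steps, under any known additive input $r$.*

*(b) It has a doubly coprime factorization of every period $N\ge3$.*

*(c) If the knot is nontrivial, no homeomorphism of $\ell_\infty^3$ that commutes with the shift maps $\mathcal B_\Gamma$ into $\ell_\infty^1\times\{0\}$. In particular, there is no time-invariant doubly coprime factorization.*

*(d) If a homeomorphism of $\ell_\infty^3$ that commutes with the shift maps one such plant onto another, their knots are equivalent.*

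A time-invariant change of coordinates sends constant signals to constant signals, so it would have to untie the equilibrium curve inside $\mathbb R^3$. The argument applies to infinite-dimensional and noncausal constructions too. Thus plants with one input, two outputs and a time-invariant right coprime factorization form a single class under periodic changes of coordinates. Under time-invariant ones they form infinitely many.

The obstruction survives perturbation. Let $R,R'$ be time-invariant right coprime factorizations, with $R$ satisfying (4), and suppose $R'-R$ has gain below $1/\lambda$ at the same rate. With $L$ from Lemma 6, the map $I+(R'-R)L$ is a homeomorphism by the contraction mapping theorem. It commutes with the shift and carries one plant onto the other.

The observer for (10) stores two samples, so it does not have the full-order form of A2–A3. We leave open whether A1–A4 always permit some time-invariant factorization.

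## Appendix: Proofs of theorems

We begin with two lemmas. The first is standard, and the second applies McShane's formula [19] at each time.

**Lemma 5.**

*(a) Let $x$ be a trajectory of a contracting system, and let $x'_{t+1}=F_t(x'_t,u_t)+\epsilon_t$. Then*
$$|\Delta x_t|\le\beta\alpha^{t-\tau}|\Delta x_\tau|+\beta\sum_{i=\tau}^{t-1}\alpha^{t-1-i}|\epsilon_i|.\tag{11}$$
*Hence contracting systems satisfy (1), and their cascades are contracting.*

*(b) A contracting system has exactly one bounded state trajectory for each bounded input on $\mathbb Z$. The resulting steady-state response is a stable operator with the system's period.*

*(c) Suppose $\theta<1$ and $|\Delta x_{\tau+N}|\le\theta|\Delta x_\tau|$ for all common inputs and all multiples $\tau$ of $N$. Then the system is contracting.*

*Proof.* (a) Let $x^{(i)}$ be the exact trajectory started from $x'_i$ at time $i$. The trajectories $x^{(i)}$ and $x^{(i+1)}$ differ by $\epsilon_i$ at time $i+1$. Apply Definition 1 to each consecutive pair, and to $x$ and $x^{(\tau)}$, and sum.

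A difference of inputs produces $|\epsilon_i|\le C|\Delta u_i|$, which gives (1). For cascades, note that a convolution of decaying geometric sequences is bounded by a multiple of another one.

(b) For bounded $u$, the sequence $F_t(0,u_t)$ is bounded. Taking $x'=0$ in (11) shows that the trajectories started from zero at times $-1,-2,\dots$ are uniformly bounded. By contraction they converge at each time to a bounded trajectory. Letting $\tau\to-\infty$ in (11) gives uniqueness, and gives (2) at any rate above $\alpha$. Uniqueness implies periodicity of the operator.

(c) Any time interval consists of whole blocks and fewer than $2N$ other steps. Those steps expand differences by a bounded factor. ∎

**Lemma 6.** *A right coprime factorization $R$ has a stable left inverse $L$, with gain $\lambda$ at rate $\alpha$ and with the same period as $R$.*

*Proof.* Define each component $j$ by
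$$(Lw)_t^j=\inf_{v\in\ell_\infty^m}\big\{v_t^j+\lambda\|Rv-w\|_t\big\}.$$
If $w=Rv'$, then (4) shows that the infimum is attained at $v'$. Thus $LR=I$.

The functions under the infimum are $\lambda$-Lipschitz in $w$ for $\|\cdot\|_t$. Their infimum is finite at one point, so it is finite and $\lambda$-Lipschitz everywhere. In particular $|(Lw)_t|\le\lambda\|w-R(0)\|_t$, so $Lw$ is bounded. The formula commutes with every shift that commutes with $R$. ∎

### Proof of Theorem 1

If $\Phi$ is a periodic doubly coprime factorization, put $R=\Phi(\cdot,0)$. Stability of $\Psi$ gives (4), and the other requirements are immediate.

Conversely, let $R$ be given and put $\theta=\gamma\lambda\alpha^N<1$. Changing $v$ at time $t$ alone in (2) and (4) shows that $\gamma,\lambda\ge1$. Write each time as $t=\tau+j$, where $N$ divides $\tau$ and $0\le j<N$. Let $a\diamond_\tau v$ be the sequence equal to $a$ before $\tau$ and to $v$ from $\tau$ onward. We relate $w$ and $\tilde w=(\tilde u,\tilde y)$ by
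$$w_t=R(Lw\diamond_\tau\tilde u)_t+(0,\tilde y_t)\qquad\text{for all }t\in\mathbb Z.\tag{12}$$

*a) Solving for $w$.* Denote the right side by $T(w,\tilde w)_t$. It is a bounded sequence when $w$ and $\tilde w$ are bounded. Stability of $R$ and $L$ gives
$$|\Delta T_t|\le\gamma\lambda\alpha^{j+1}\|\Delta w\|_{\tau-1}+(\gamma+1)\max_{\tau\le i\le t}|\Delta\tilde w_i|.\tag{13}$$

The norm $\|w\|_*=\sup_{\sigma\in N\mathbb Z}\|w\|_{\sigma-1}$ is equivalent to the supremum norm. Fix $\tilde w$. If $\sigma>t$ is a multiple of $N$, then (13) yields
$$\alpha^{\sigma-1-t}|\Delta T_t|\le\gamma\lambda\alpha^{\sigma-\tau}\|\Delta w\|_*\le\theta\|\Delta w\|_*.$$
So $T(\cdot,\tilde w)$ is a strict contraction, and (12) has a unique bounded solution $w=\Phi(\tilde w)$.

*b) Stability of $\Phi$.* For two solutions, put
$$D_\tau=\|\Delta w\|_{\tau-1},\qquad b_\tau=\max_{\tau\le i<\tau+N}|\Delta\tilde w_i|.$$
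By (13) and $\alpha^N\le\theta$,
$$D_{\tau+N}=\max\Big\{\alpha^ND_\tau,\ \max_{0\le j<N}\alpha^{N-1-j}|\Delta w_{\tau+j}|\Big\}\le\theta D_\tau+(\gamma+1)b_\tau.$$
Since $D_\tau$ is bounded, iteration gives
$$D_\tau\le(\gamma+1)\sum_{l\ge1}\theta^{l-1}b_{\tau-lN}.$$

Choose $\rho\in(\theta^{1/N},1)$ and put $E_t=\sup_{i\le t}\rho^{t-i}|\Delta\tilde w_i|$. Then $b_{\tau-lN}\le\rho^{-(l+1)N}E_t$ for $l\ge1$, so $D_\tau\le CE_t$. Substitution in (13) gives $|\Delta w_t|\le CE_t$, which is (2) at rate $\rho$.

*c) The inverse.* Put $R_0(v)=R(v)-(v,0)$. Equation (12) is equivalent to
$$\tilde w_t=w_t-R_0(a)_t,\qquad a=Lw\diamond_\tau\tilde u.\tag{14}$$
Since $R_0$ is strictly causal, (14) determines $\tilde w=\Psi(w)$ recursively within each block.

To estimate $\Delta R_0(a)_t$ we may replace $a'_t$ by $a_t$, so $|\Delta R_0(a)_t|\le\gamma\alpha\|\Delta a\|_{t-1}$. Hence both $|\Delta\tilde w_t|$ and $\|\Delta a\|_t$ are at most
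$$|\Delta w_t|+\gamma\alpha\|\Delta a\|_{t-1}.$$
Start from $\|\Delta a\|_{\tau-1}\le\lambda\|\Delta w\|_{\tau-1}$, and use $\alpha\|\Delta w\|_{t-1}\le\|\Delta w\|_t$. Induction over at most $N$ steps gives
$$|\Delta\tilde w_t|\le(\lambda+N)\gamma^N\|\Delta w\|_t.\tag{15}$$

Because $LR=I$, the pair $w=Rv$, $\tilde w=(v,0)$ solves (12). Thus $\Phi(v,0)=Rv$ and $\Psi(R(0))=0$. By (15), $\Psi$ maps bounded sequences to bounded sequences and is stable. The maps $\Phi$ and $\Psi$ solve the same relation uniquely in opposite directions, so they are mutual inverses.

Finally, (14) and causality of $\Phi$ show that $\Phi-I$ is strictly causal. Relation (12) is invariant under the shift by $N$ steps, so $\Phi$ has period $N$. ∎

### Proof of Theorem 2

*a) Contraction.* Let $\tau$ be a multiple of $N$. At time $\tau+N$ we have $\xi=\hat x$. For $\mathcal W$, assumption A3 therefore gives
$$|\Delta s_{\tau+N}|\le\beta\alpha^N|\Delta s_\tau|\le\theta_N|\Delta s_\tau|.$$

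Now take two trajectories of $\mathcal M$ with common $(\tilde u,\tilde y)$. Until the next reset, $\xi$ follows the system in A1. By (6), for $0\le j<N$,
$$|\Delta(u,y)_{\tau+j}|\le\Lambda|\Delta\xi_{\tau+j}|\le\Lambda\beta\alpha^j|\Delta s_\tau|.$$
Applying (11) to the observer gives
$$|\Delta s_{\tau+N}|\le\Big(\beta\alpha^N+\beta^2\Lambda^2\sum_{j=0}^{N-1}\alpha^{N-1-j}\alpha^j\Big)|\Delta s_\tau|=\theta_N|\Delta s_\tau|.$$

By Lemma 5, both systems are contracting and have stable steady-state responses. Both responses describe the bounded solutions of (5)–(6), so they are mutual inverses. By (6), each differs from the identity by a strictly causal operator.

It remains to identify the image of $\tilde y=0$. If $x$ is a bounded plant trajectory, then A2 shows that $\xi=\hat x=x$ solves (5), with $\tilde y=0$. Conversely, let $\tilde y=0$. The equality $\xi=\hat x$ holds at resets, and A2 preserves it between them. Hence $\xi$ is a bounded trajectory of (3) with output $y$.

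*b) Equivalence of disturbances.* Given $(x,u,y)$, the equations of $\mathcal G_d$ determine $d$. Equation (5) determines $s^*$, and hence $e$.

By A2,
$$x_{t+1}=f_o(x_t,u_t,y_t)+\epsilon_t,\qquad|\epsilon_t|\le|d^x_{t+1}|+\Lambda|d^y_t|.$$
Since $x_0-\hat x_0^*=d_0^x$, inequality (11) gives
$$|x_t-\hat x_t^*|\le C\sum_{i=0}^t\alpha^{t-i}|d_i|.$$
At multiples of $N$, the left side equals $|e_t^x|$. On each of the next $N-1$ steps, $|e^x_{t+1}|\le\Lambda|e_t^x|+|d^x_{t+1}|$. Also $|e^y_t|\le|d^y_t|+\Lambda|e^x_t|$. These prove the first bound in (9).

For the second, put $\delta_{t+1}=\hat x^*_{t+1}-f(\xi_t^*,u_t)$. By A2 and A4,
$$|\delta_{t+1}|\le\Lambda\max\{|\hat x_t^*-\xi_t^*|,\ |e^y_t|\}.$$
The difference $\hat x_t^*-\xi_t^*$ is zero at multiples of $N$ and equals $\delta_t$ otherwise. Therefore
$$|\delta_{t+1}|\le\Lambda^N\max_{\tau\le i\le t}|e_i^y|,$$
where $\tau$ is the largest multiple of $N$ not exceeding $t$. The jump $\xi^*_{t+1}-f(\xi_t^*,u_t)$ is either $0$ or $\delta_{t+1}$, so
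$$|d^x_{t+1}|\le|e^x_{t+1}|+|\delta_{t+1}|+\Lambda|e_t^x|,\qquad|d^y_t|\le|e^y_t|+\Lambda|e^x_t|.$$
Together with $d_0^x=e_0^x$, these prove the second bound. ∎

### Proof of Theorem 3

*a) Closed-loop stability.* The states $s$ and $s^*$ both follow $\mathcal W$ with the same input $(u,y)$. Thus, for some $\rho<1$,
$$|s_t-s_t^*|\le C\rho^t|s_0-s_0^*|,\tag{16}$$
whatever $\mathcal Q$, $r$ and $e$ may be. The signals
$$\epsilon^y=c(\xi^*)-c(\xi),\qquad \epsilon^u=k(\xi)-k(\xi^*)$$
obey bounds of the same form. The input of $\mathcal Q$ is $(r,e^y+\epsilon^y)$. The state $s^*$ follows $\mathcal M$ with input $(\tilde u+\epsilon^u,e^y)$.

Suppose $\mathcal Q$ satisfies (1), and take two closed-loop trajectories. Use (1) for $\mathcal Q$, then its Lipschitz output map, and then (11) for $\mathcal M$. Bound $\Delta\epsilon^y$, $\Delta\epsilon^u$ and $\Delta s-\Delta s^*$ by applying (16) to each trajectory separately. These contribute only exponentially decaying terms determined by the initial states. After increasing the rate to absorb the convolutions, we obtain (1) for the closed loop.

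On the set $s=s^*$, both $\epsilon^y$ and $\epsilon^u$ vanish, and the loop is the cascade of $\mathcal Q$ and $\mathcal M$. It is therefore contracting there when $\mathcal Q$ is. Every trajectory of $\mathcal Q$ occurs in this cascade with $s_0=s_0^*=0$. Hence (1) for the loop implies (1) for $\mathcal Q$.

*b) Representation.* The signal $e^x$ affects no state of the loop of $\mathcal G_e$ and $\mathcal K$. Define $\mathcal Q$ to be a copy of that loop, with $e^y$ renamed $\tilde y$, and with output $u^{\mathcal K}-k(\xi^*)$. Here $u^{\mathcal K}$ is the output of the copy of $\mathcal K$. This $\mathcal Q$ has the state equations of the loop, so it inherits either stability property.

Start its copy of $s^*$ at $s_0$, and its copy of $\mathcal K$ at the required initial state. Apply any $(r,y)$ to $\mathcal K_{\mathcal Q}$. If $s_t^*=s_t$, the copy of $\mathcal K$ receives $c(\xi_t^*)+\tilde y_t=y_t$, and
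$$u_t=k(\xi_t)+u_t^{\mathcal K}-k(\xi_t^*)=u_t^{\mathcal K}.$$
It follows that $s_{t+1}^*=s_{t+1}$. By induction, $\mathcal K_{\mathcal Q}$ reproduces $\mathcal K$.

For uniqueness, any prescribed $\tilde y$ is produced by choosing $y_t=c(\xi_t)+\tilde y_t$ recursively. The initial state $s_0$ and the input-output map of $\mathcal K$ then determine $\tilde u_t=u_t-k(\xi_t)$.

*c) Additive measurement noise.* Let $\rho<1$ be at least $\alpha$ and at least the contraction rate of the given loop. Connect $\mathcal K$, with state $\phi$, to $\mathcal G_e$. Between resets, $(\xi^*,\phi)$ follows the given loop with $d^y=e^y$.

For common inputs, let $D$ be the distance between two full states at a multiple $\tau$ of $N$. With constants independent of $N$,
$$|\Delta(u,y)_{\tau+j}|\le C\rho^jD\quad(0\le j<N),\qquad|\Delta\phi_{\tau+N}|\le C\rho^ND.$$
Inequality (11) for the observer gives $|\Delta s^*_{\tau+N}|\le CN\rho^ND$. For all large $N$, Lemma 5(c) shows that the loop with $\mathcal G_e$ is contracting. Part (b) now applies. ∎

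### Proof of Theorem 4

*a) Observer and feedback.* The curve $\Gamma$ is an embedding and $c$ is an immersion. Both are linear outside a compact interval. By compactness, there are $b,\varepsilon,D>0$ such that, for all $x,x'$,
$$|\Delta x|\le b|\Delta\Gamma|,\qquad |\Delta x|\le|\Delta c|+D,$$
and such that $|\Delta x|\le b|\Delta c|$ whenever $|\Delta x|\le\varepsilon$. Take $\mu\ge4b\max\{1,D/\varepsilon\}$. We claim that any two trajectories of (10) satisfy
$$|\Delta x_t|\le2b|\Delta w_t|+\tfrac12|\Delta y_{t+1}|.\tag{17}$$

This is immediate if $|\Delta x_t|\le\varepsilon$. Otherwise, use $g(x_t)=u_t+(x_t-x_{t+1})/\mu$ to obtain
$$\begin{aligned}|\Delta x_t|&\le b|\Delta w_t|+\frac b\mu\big(|\Delta x_t|+|\Delta y_{t+1}|+D\big)\\&\le b|\Delta w_t|+\tfrac12|\Delta x_t|+\tfrac14|\Delta y_{t+1}|.\end{aligned}$$
Rearranging proves (17).

By (17) and (10), $x_t$ is a Lipschitz function of $(w_{t-2},w_{t-1})$ on the set of pairs that the plant can produce. McShane's formula extends it to a Lipschitz function $\chi:\mathbb R^6\to\mathbb R$.

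Put $k(x)=g(x)-x/\mu$. The input $u_t=k(x_t)+v_t$ gives $x_{t+1}=\mu v_t$. Therefore $\mathcal B_\Gamma$ is the image of
$$R(v)_t=\big(v_t+k(\mu v_{t-1}),\ c(\mu v_{t-1})\big),\tag{18}$$
and $v_t=\chi(w_{t-1},w_t)/\mu$ when $w=Rv$. So $R$ is a time-invariant right coprime factorization.

The controller
$$u_t=k\big(\chi(w_{t-2},w_{t-1})\big)+r_t$$
stores two samples. From any initial state it gives $x_{t+1}=\mu r_t$ for $t\ge2$. Hence $w_t$ depends only on $r$ for $t\ge3$, and so does the full state for $t\ge5$.

*b) Periodic factorizations.* Both (18) and its left inverse use only the present and the preceding sample. For every $\alpha\in(0,1)$ we may therefore take $\gamma=\gamma_0/\alpha$ and $\lambda=\lambda_0/\alpha$, with fixed $\gamma_0,\lambda_0$. If $N\ge3$, condition (7) holds for small $\alpha$, and Theorem 1 applies.

*c) The obstruction.* If $w\in\mathcal B_\Gamma$ is constant, then so is $x_t=\chi(w_{t-2},w_{t-1})$, and (10) gives $u=g(x)$. The constant signals in $\mathcal B_\Gamma$ thus form exactly the curve $\Gamma(\mathbb R)$.

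Constant signals are the fixed points of the shift. A homeomorphism commuting with the shift therefore restricts to a homeomorphism $h$ of $\mathbb R^3$. Suppose it maps $\mathcal B_\Gamma$ into $\ell_\infty^1\times\{0\}$. Then $h(\Gamma(\mathbb R))$ is a closed subset of a straight line and is homeomorphic to $\mathbb R$, so it is the whole line. Extending $h$ to the one-point compactification $S^3$ shows that the knot is trivial.

*d) Distinct classes.* In the same way, a shift-commuting homeomorphism from $\mathcal B_\Gamma$ onto $\mathcal B_{\Gamma'}$, defined on all of $\ell_\infty^3$, induces a homeomorphism of $S^3$ carrying one knot onto the other. ∎
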